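# Which Kernel Governs Non-Linear Inverse Learning? A Sharp Memorization Barrier for Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-linear inverse learning problem carries two kernels: the ambient kernel of the space into which the forward operator maps, and the tangent kernel at the target. The known rates for gradient descent (GD) measure capacity by the first, whereas linear theory suggests the second. We determine the worst-case rate of GD up to logarithms and find that it depends on both. For source exponent $r\le 1/2$ and effective dimension exponents $\nu_T\le\nu_L$ of the tangent and ambient kernels, the reconstruction error from $n$ observations is of order
$$\min\big\{n^{\frac1{2r+1+\nu_T}},\ n^{1-\chi/2}\big\}^{-r},\qquad \chi=\frac{\nu_T}{1-\nu_L+\nu_T}.$$
The first term gives the minimax rate. The second is a memorization barrier with no linear counterpart. It occurs for arbitrarily weak non-linearity, and no choice of bounded step sizes, stopping rule or averaging avoids it. Tikhonov regularization meets the same barrier. In contrast, freezing the derivative always gives the minimax rate, and one pass of stochastic gradient descent (SGD) can be polynomially more accurate than optimally stopped GD.

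## 1 Introduction

In statistical inverse learning, one recovers $f^\dagger$ from independent observations of
$$Y=A(f^\dagger)(X)+\varepsilon .$$
The operator $A$ is known and maps a Hilbert space $\mathcal H_1$ into a reproducing kernel Hilbert space (RKHS) $\mathcal H_2$. The law of $X$ is unknown.

For linear $A$, Blanchard and Mücke (2018) extended the kernel regression rates of Caponnetto and De Vito (2007) to this model. The space $\mathcal H_2$ plays no part in their result: only the kernel induced by $A$ matters, and early stopped GD is minimax optimal. The same rates hold for SGD (Lin and Rosasco, 2017; Mücke et al., 2019).

The non-linear theory was developed for Tikhonov regularization by Rastogi et al. (2020); see also Rastogi et al. (2026) for $\ell^1$ penalties. Abhishake, Mücke and Helin (2024) analyzed GD and SGD and introduced the *tangent kernel*, which is induced by $A'(f^\dagger)$. They measure smoothness by this kernel, but capacity by the *ambient kernel* of $\mathcal H_2$. Their rate therefore agrees with that of the linearized problem only when the two capacities agree. This leaves a basic question open: does GD learn a non-linear problem as well as it learns its linearization?

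**Our Contribution.** We answer this question for $0<r\le1/2$, the range in which the rates of Abhishake et al. (2024) depend on $r$.

We prove that GD obeys the bounds of the linearized problem until a time of order $s_\star=n^{1-\chi/2}$, up to logarithms. This improves the earlier rate by a power of $n$ whenever $\nu_T<\nu_L$.

We then show that $s_\star$ is sharp. We construct an almost linear operator on which GD stores part of the sample in its iterate and then uses it to fit the noise. The two bounds together identify the region of exponents in which GD is not minimax optimal.

The loss is caused by the algorithm. Landweber iteration with a frozen derivative attains the minimax rate for all exponents. One pass of tail-averaged SGD attains it, up to logarithms, when $r+\nu_T\ge1/2$. For example, at $r=\nu_T=1/4$ and $\nu_L\to1$, the reconstruction rates are as follows, up to logarithms.

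| Earlier bound for GD | Worst-case rate of GD and Tikhonov | Minimax rate, frozen iteration, one-pass SGD |
|---|---|---|
| $n^{-1/10}$ | $n^{-1/8}$ | $n^{-1/7}$ |

**Organization.** Section 2 describes the model and the algorithms. Section 3 states the results, and Section 4 relates them to earlier work. The proofs are in Appendices A–E.

**Notation.** Throughout, $n\ge3$, $\delta\in(0,1/2]$, $\ell=\log(n/\delta)$ and $u\in\{0,1/2\}$. The positive constants $c,C$ may change from line to line. They depend only on the parameters in Assumptions 1–4 other than $D$. We write $\preceq$ for the order of self-adjoint operators.

## 2 Statistical Non-Linear Inverse Learning

### 2.1 Setting

Let $\mathcal H_1$ and $\mathcal Y$ be real separable Hilbert spaces. Let $\mathcal H_2$ be a separable RKHS of measurable functions $\mathcal X\to\mathcal Y$, with evaluation maps $S_x$. The sample $(x_i,y_i)_{i\le n}$ consists of independent copies of $(X,Y)$.

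**Assumption 1 (Kernel and noise).** We have $\|S_x\|_{HS}\le1$ for all $x$. Moreover, $\mathbb E[\varepsilon\mid X]=0$ and $\|\varepsilon\|\le M$ almost surely.

Let $S$ be the inclusion of $\mathcal H_2$ into the $L^2$ space of the design. Put
$$L=S^*S,\qquad \hat L=\frac1n\sum_iS_{x_i}^*S_{x_i},\qquad \hat\varepsilon=\frac1n\sum_iS_{x_i}^*\varepsilon_i .$$

### 2.2 Linearization and Tangent Kernel

Let $A$ be Fréchet differentiable on the open ball $\mathcal B$ of radius $d$ around $f^\dagger$. We write
$$F=SA,\qquad B_f=SA'(f),\qquad B=B_{f^\dagger},\qquad T=B^*B .$$
Thus $L$ is the covariance operator of the ambient kernel, and $T$ is that of the tangent kernel $S_xA'(f^\dagger)A'(f^\dagger)^*S_{x'}^*$.

**Assumption 2 (Non-linearity).** There are constants $\kappa\ge1$, $C_A$ and $C_R\le 1/(4d)$ such that for all $f,f'\in\mathcal B$:

(i) $\|A'(f)\|\le\kappa$;

(ii) $\|A'(f)-A'(f')\|\le C_A\|f-f'\|$;

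(iii) $B_f=R_fB$, where $R_{f^\dagger}=I$ and $\|R_f-R_{f'}\|\le C_R\|f-f'\|$.

Part (iii) is the range invariance condition of Hanke et al. (1995), imposed at pairs of points as in Rieder (1999). It implies the tangential cone condition with constant $1/3$. It also shows that $\|F(f)-F(f^\dagger)\|$ lies between $3/4$ and $5/4$ times $\|T^{1/2}(f-f^\dagger)\|$. Hence $\|T^u(f-f^\dagger)\|$ measures the reconstruction error for $u=0$ and the prediction error for $u=1/2$.

### 2.3 The Algorithms

The empirical risk $\hat{\mathcal E}(f)=\frac1{2n}\sum_i\|A(f)(x_i)-y_i\|^2$ has gradient $A'(f)^*\hat{\mathcal R}(f)$, where
$$\hat{\mathcal R}(f)=\frac1n\sum_iS_{x_i}^*\big(A(f)(x_i)-y_i\big)=\hat L\big(A(f)-A(f^\dagger)\big)-\hat\varepsilon .$$
Fix an initial guess $f_1$ and a step size $0<\eta\le\kappa^{-2}$.

**Gradient Descent** is the iteration
$$f_{k+1}=f_k-\eta A'(f_k)^*\hat{\mathcal R}(f_k).\tag{1}$$

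**The Frozen Iteration** keeps the non-linear residual but never updates the derivative:
$$f_{k+1}=f_k-\eta A'(f_1)^*\hat{\mathcal R}(f_k).\tag{2}$$

**One-Pass SGD** splits the sample into $K$ batches of size $b$, where $n=bK$ and $K$ is even. Step $k$ is (1), computed from batch $k$ alone. The output is the tail average $\bar f=\frac2K\sum_{k=K/2}^{K-1}f_k$.

## 3 Main Results

**Assumption 3 (Source condition).** For some $0<r\le1/2$ we have $f_1-f^\dagger=T^rv_\circ$ with $\|v_\circ\|\le D$.

**Assumption 4 (Two effective dimensions).** There are $\nu_T\in(0,1)$ and $\nu_L\in[\nu_T,1]$ such that for $0<\lambda\le1$,
$$\operatorname{tr}\big(T(T+\lambda)^{-1}\big)\le C_\nu\lambda^{-\nu_T},\qquad \operatorname{tr}\big(L(L+\lambda)^{-1}\big)\le C_\nu\lambda^{-\nu_L}.$$

The value $\nu_L=1$ is always admissible, since $\operatorname{tr}L\le1$.

**Example (Link function of finite smoothness).** Let $A(f)=\phi\circ f$ on $\mathcal H_1=H^p[0,1]$, with $p\ge1$, $\phi\in C^3$ and $\phi'>0$. Let the design have a bounded density. Assumption 2 holds on a small ball with $\mathcal H_2=H^1[0,1]$, and $R_f$ is multiplication by $\phi'(f)/\phi'(f^\dagger)$. Here $\nu_T=1/(2p)$ and $\nu_L=1/2$. For large $p$, the range of $A$ need not lie in $H^p$.

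The results are expressed through
$$s_T=n^{\frac1{2r+1+\nu_T}},\qquad s_\star=n^{1-\chi/2},\qquad \chi=\frac{\nu_T}{1-\nu_L+\nu_T},\qquad V(s)=\sqrt{\frac{s^{1+\nu_T}}n}.$$
Note that $V(s)\le s^{-r}$ exactly when $s\le s_T$.

No estimator improves on the rate $s_T^{-(r+u)}$, even for linear operators (Blanchard and Mücke, 2018). For bounded noise, this follows from Assouad's lemma applied to $A=I$ on $\ell^2$. One takes $m=\lfloor s_T^{\nu_T}\rfloor$ design points of mass $1/s_T$, with binary outputs of means $\pm Ds_T^{-r}/\sqrt m$.

### 3.1 Gradient Descent

**Theorem 3.1 (Upper bound).** Let Assumptions 1–4 hold, and let $s\ge1$ satisfy
$$D+\ell^2\big(V(s)+s/s_\star\big)\le c.\tag{3}$$
With probability at least $1-\delta$, every iterate of (1) with $t=\eta k\le s$ lies in $\mathcal B$ and satisfies
$$\|T^u(f_k-f^\dagger)\|\le C(1+t)^{-u}\Big(D(1+t)^{-r}+V(s)\log\tfrac1\delta\Big).\tag{4}$$

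The bound (4) is that of the linearized problem. The ambient kernel enters only through the restriction on the running time in (3). The next theorem shows that this restriction is necessary.

**Theorem 3.2 (Lower bound).** Fix $r,\nu_T,\nu_L$ as above, $D>0$ and $\gamma_0\in(0,1/4]$. For every large $n$ there is a problem with real outputs that satisfies Assumptions 1–4 with
$$M=d=1,\qquad \kappa=C_\nu=2,\qquad C_A=C_R=\gamma_0,$$
and for which the following holds on an event whose probability tends to one. For every sequence of step sizes $\eta_k\in(0,1]$, the GD iterates remain in $\mathcal B$, and every $\hat f$ in their closed convex hull satisfies
$$\|T^u(\hat f-f^\dagger)\|\ge\frac D4\,(s_\star\log^3n)^{-(r+u)}.\tag{5}$$

The step sizes, the stopping time and the averaging weights may depend on the sample and on $f^\dagger$. Choosing $s=\min\{s_T,s_\star/\log^3n\}$ in Theorem 3.1 now gives the following.

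**Corollary 3.3 (Rate of Convergence).** Consider the class defined by Assumptions 1–4, with the constants of Theorem 3.2 and a sufficiently small $D>0$. Up to powers of $\log n$, the worst-case rate in probability of optimally tuned GD is
$$\min\{s_T,s_\star\}^{-(r+u)}.$$

(a) If $(1-\chi/2)(2r+1+\nu_T)>1$, then GD attains the minimax rate $s_T^{-(r+u)}$ with no logarithmic loss.

(b) If $(1-\chi/2)(2r+1+\nu_T)<1$, then GD misses that rate by a power of $n$.

Case (a) holds whenever $2r+\nu_T>1$ or $2\nu_L\le1+\nu_T$. In particular, it covers the Example. If the ambient kernel is only known to be bounded, then $s_\star=\sqrt n$, and case (b) is the region $2r+\nu_T<1$.

Tikhonov regularization has the same worst-case reconstruction rate.

**Proposition 3.4.** Let $f_\lambda$ be any minimizer of $\hat{\mathcal E}(f)+\frac\lambda2\|f-f_1\|^2$ over $\|f-f_1\|\le d/2$. Under the hypotheses of Theorem 3.1, $f_{1/s}$ satisfies (4) with $t=s$, with probability at least $1-\delta$. For the problem and event of Theorem 3.2, $f_\lambda$ satisfies (5) with $u=0$ for every $\lambda\ge0$.

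### 3.2 Frozen Derivative and Stochastic Gradient Descent

The next two results use neither Assumption 2(ii) nor the bound on $L$ in Assumption 4.

**Theorem 3.5 (Frozen iteration).** Let the remaining assumptions hold, and let $s\ge1$ satisfy $D+\ell^2V(s)\le c$. Then the conclusion of Theorem 3.1 holds for the iteration (2). Assumption 2(iii) is needed only for $f'=f^\dagger$.

Taking $s=s_T$ shows that $s_T^{-(r+u)}$ is the minimax rate of the non-linear class, for every $\nu_L$.

**Theorem 3.6 (One-pass SGD).** Let the remaining assumptions hold, let $s=\eta K\ge1$, and put
$$\Delta=\ell V(s)+\ell^2s^{3/2}/n .$$
If $D+\ell^2\Delta\le c$, then with probability at least $1-\delta$ the iterates $f_1,\dots,f_K$ lie in $\mathcal B$ and
$$\|T^u(\bar f-f^\dagger)\|\le Cs^{-u}(Ds^{-r}+\Delta).$$

For $s=\min\{s_T,n^{2/(2r+3)}\}$, the error is $O(\ell^2s^{-(r+u)})$. This is minimax optimal up to logarithms when $r+\nu_T\ge1/2$. For $\nu_L=1$, it is polynomially smaller than the lower bound (5) throughout case (b).

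## 4 Discussion of Results

**The origin of $s_\star$.** The following count motivates both proofs. Ambient eigenvalues of size $\lambda$ can describe a part of the input space of mass $\lambda^{1-\nu_L}$, which receives $n\lambda^{1-\nu_L}$ observations. The tangent kernel allows $\lambda^{-\nu_T}$ parameters at that level. The two numbers coincide at
$$\lambda_\star=n^{-\frac1{1-\nu_L+\nu_T}}\le\frac1n,\qquad\text{where}\qquad n\lambda_\star^{1-\nu_L}=\lambda_\star^{-\nu_T}=n^\chi.\tag{6}$$
So the parameters can store about $n^\chi$ observations. The noise in these observations contributes $n^{\chi/2}/n=1/s_\star$ to $\|\hat\varepsilon\|$. Paired with $A''$, it can give the empirical risk a negative curvature of that size.

**Non-linear inverse learning.** The rate of Abhishake et al. (2024) corresponds to the running time $n^{1/(2r+1+\nu_L)}$. Since $\chi\le\nu_L$ and $1-\nu_L/2\ge1/(1+\nu_L)$, this is polynomially shorter than $\min\{s_T,s_\star\}$ whenever $\nu_T<\nu_L$. Their SGD bounds require a number of passes that grows polynomially with $n$.

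Theorem 3.1 assumes more than their GD theorem, namely bounded noise and the Lipschitz conditions in Assumption 2. Theorem 3.5 needs only their one-point range invariance condition. The counterexample satisfies both sets of non-linearity conditions. The smallness of $D$ is the usual locality requirement of Hanke et al. (1995), whose induction we adapt in Appendix B.

**Other models.** Frozen derivatives are a classical way to save computation; see Kaltenbacher et al. (2008). Theorem 3.5 gives a statistical reason to use them. Jin et al. (2020) treat non-linear SGD in fixed design, and Wang (2026) constructs polynomial-time estimators for elliptic problems. Tangent kernel rates for wide networks (Nguyen and Mücke, 2024; Zhou et al., 2026) let the width grow with $n$, whereas our non-linearity constants stay fixed. Kharel et al. (2026) study non-linear least squares through the geometry of the learned features.

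**GD versus SGD.** Amir et al. (2021) separated the two methods in non-smooth stochastic convex optimization. Our construction borrows two ideas from that area: exponentially many separated directions (Feldman, 2016) and encoding the sample in the iterate (Schliserman et al., 2024). We realize them in well-specified least squares, with a Lipschitz derivative and under both spectral constraints. Kovačević et al. (2026) prove a separation in the opposite direction for single-index models. The term $s^{3/2}/n$ in Theorem 3.6 reflects the step size bias of averaged SGD on non-quadratic risks (Bach and Moulines, 2013).

**Limitations.** The upper and lower bounds in case (b) differ by logarithms. The operator in Theorem 3.2 is built for the purpose and depends on $n$, and only two of its derivatives are controlled. We do not know whether bounds on higher derivatives move the barrier.

## Appendix A. Preliminaries

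We write $e=f-f^\dagger$, $e_k=f_k-f^\dagger$ and $|h|_\lambda^2=\|Bh\|^2+\lambda\|h\|^2$. Define
$$q(e)=F(f)-F(f^\dagger)-Be,\qquad v(e)=(R_f-I)^*Be+R_f^*q(e).$$
The population gradient is then $B_f^*(F(f)-F(f^\dagger))=Te+B^*v(e)$. Integrating Assumption 2(iii) along a segment gives
$$\|q(e)\|\le\tfrac{C_R}2\|e\|\|Be\|,\qquad \|v(e)\|\le2C_R\|e\|\|Be\|.\tag{7}$$

**Lemma A.1.** For $f,f'\in\mathcal B$ and $h\in\mathcal H_1$,
$$\|(B_f-B_{f'})h\|\le C_R\|h\|\,\|B(f-f')\|,\qquad \|q(e)\|\le\tfrac{C_R}2\|T^{1/4}e\|^2 .$$

*Proof.* Put $f_x=f'+x(f-f')$. For small $t>0$,
$$F(f+th)-F(f'+th)-F(f)+F(f')=\int_0^1(R_{f_x+th}-R_{f_x})B(f-f')\,dx .$$
Dividing by $t$ and letting $t\to0$ proves the first bound.

For the second, fix a unit vector $y\in L^2$. Restrict $\langle y,q(\cdot)\rangle$ to the span of finitely many eigenvectors of $T$, and mollify it there. By Assumption 2(iii), the Hessian $H$ of the mollified function satisfies $\|Hh\|\le C_R\|T^{1/2}h\|$ at every point. Thus $H^2\preceq C_R^2T$ on this span. The square root is operator monotone, so $|H|\preceq C_RT^{1/2}$. Apply Taylor's formula, remove the mollification, and conclude by density. ∎

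## Appendix B. Proofs of the Upper Bounds

Let $\lambda=1/s$ and $t_k=\eta k$. Both (1) and (2) are covered by one deterministic lemma.

**Lemma B.1.** Let $P=I-\eta B^*R^*B$ with $\|R-I\|\le1/4$. Suppose that, as long as $\|e_k\|<d$, we have $e_{k+1}=Pe_k-\eta(w+w_k)$, where for all $h$
$$|\langle w,h\rangle|\le\Theta|h|_\lambda,\qquad |\langle w_k,h\rangle|\le(2C_R\|e_k\|+\vartheta)(|e_k|_\lambda+\Theta)|h|_\lambda.\tag{8}$$
Put $E(t)=D(1+t)^{-r}+\Theta\sqrt s$, and suppose that $\rho:=D+(\vartheta+\Theta\sqrt s)\log(2+s)\le c$. Then, for $t_k\le s$, we have $\|e_k\|<d$ and
$$\|T^ue_k\|\le C(1+t_k)^{-u}E(t_k).$$

*Proof.* **Step 1: Powers of $P$.** After complexification, each point in the numerical range of $P$ has the form $1-y(1+\theta)$ with $y\in[0,1]$ and $|\theta|\le1/4$. For $|\zeta|>1$ we have $|\zeta-1+y|\ge\max\{y,|\zeta-1|/2\}$. So $\zeta$ has distance at least $\frac38|\zeta-1|$ from the numerical range, and
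$$\|(\zeta-P)^{-1}\|\le\frac{8}{3|\zeta-1|}.$$
This is Ritt's condition. It implies $\|P^k\|+k\|(I-P)P^k\|\le C$ (Lyubich, 1999; Nagy and Zemánek, 1999). Moreover, $\frac34\eta\|Bx\|^2\le\langle(I-P)x,x\rangle$. The same statements hold for $P^*$. With $\tau=1+t_k$ we obtain
$$\|BP^k\|+\|P^kB^*\|\le C\tau^{-1/2},\qquad\|BP^kB^*\|\le C\tau^{-1}.$$
If $|\langle x,h\rangle|\le|h|_\mu$ for all $h$, then $x=B^*x'+\sqrt\mu\,x''$ with $\|x'\|,\|x''\|\le1$. For $\mu\le2/\tau$ it follows that
$$\|T^uP^kx\|\le C\tau^{-u-1/2}.\tag{9}$$

**Step 2: The linear part.** Since $r\le1/2$, we have $|\langle e_1,h\rangle|\le D\tau^{1/2-r}|h|_{1/\tau}$. Hence (9) gives $\|T^uP^ke_1\|\le CD\tau^{-r-u}$.

For $x=\eta\sum_{j<k}P^jw$, summing (9) gives $\|x\|\le C\Theta\sqrt\tau$. Testing the identity $B^*R^*Bx=w-P^kw$ with $x$ gives $\frac34\|Bx\|^2\le\Theta\|Bx\|+C\Theta^2$, so $\|Bx\|\le C\Theta$. Together, $e_1$ and $w$ contribute at most $C_1(1+t_k)^{-u}E(t_k)$ to $\|T^ue_k\|$.

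**Step 3: Induction.** Assume the claim with constant $2C_1$ for all $j<k$, and put $t=t_k$. Then $|e_j|_\lambda+\Theta\le CE(t_j)(1+t_j)^{-1/2}$. By (8) and (9), the terms $w_j$ contribute at most
$$C\int_0^t(1+t-x)^{-u-1/2}\,(E(x)+\vartheta)\,E(x)(1+x)^{-1/2}\,dx .$$
The part over $[t/2,t]$ is at most $C(1+t)^{-u}E(t)(E(t)+\vartheta)\log(2+t)$. Since $(1+x)^{1/2}E(x)$ is non-decreasing, the other part is at most
$$C(1+t)^{-u}E(t)\int_0^t\frac{E(x)+\vartheta}{1+x}\,dx .$$
As $r>0$, both parts are at most $C\rho(1+t)^{-u}E(t)$. For small $c$ this closes the induction, and $\|e_k\|\le2C_1E(0)<d$. ∎

**Proof of Theorem 3.1.** Take $R=I$, $w=-A'(f^\dagger)^*\hat\varepsilon$ and
$$w_k=B^*v(e_k)+A'(f_k)^*(\hat L-L)\big(A(f_k)-A(f^\dagger)\big)-\big(A'(f_k)-A'(f^\dagger)\big)^*\hat\varepsilon .$$
The three terms are bounded by (7), Lemma E.1 and Proposition E.2, uniformly over $f_k\in\mathcal B$. Using $\|h\|\le\sqrt s\,|h|_\lambda$, we get (8) with
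$$\Theta=CV(s)s^{-1/2}\log\tfrac1\delta,\qquad\vartheta=C\ell\big(V(s)+s/s_\star\big).$$
The additive term in Proposition E.2 is absorbed because $\sqrt s/n\le C\vartheta\Theta$. Lemma B.1 now applies. ∎

**Proof of Theorem 3.5.** Take $R=R_{f_1}$, $w=-A'(f_1)^*\hat\varepsilon$ and
$$w_k=B^*R^*q(e_k)+A'(f_1)^*(\hat L-L)\big(A(f_k)-A(f^\dagger)\big).$$
The point $f_1$ is deterministic. Hence (7) and Lemma E.1 give (8), with the same $\Theta$ and with $\vartheta=C\sqrt{\ell s/n}$. Apply Lemma B.1. ∎

**Proof of Proposition 3.4, upper bound.** For small $D$, the constraint set lies in $\mathcal B$ and contains $f^\dagger$. First-order optimality gives $\langle\nabla\hat{\mathcal E}(f_\lambda)+\lambda(e-e_1),e\rangle\le0$, where $e=f_\lambda-f^\dagger$. Decompose the gradient as in the proof of Theorem 3.1 and use $2C_Rd\le1/2$. This yields
$$\tfrac12|e|_\lambda^2\le\big(D\lambda^{r+1/2}+\Theta+\vartheta(|e|_\lambda+\Theta)\big)|e|_\lambda .$$
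Thus $|e|_\lambda\le C(D\lambda^{r+1/2}+\Theta)$, which proves the claim. ∎

## Appendix C. Proofs of the Lower Bounds

In this appendix $\ell=\log n$ and $n$ is large. All $o(\cdot)$ terms are uniform in the step sizes and the iteration index.

The parameter is $f=(z,g,h)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$. The block $h$ will record the noise and push $g$ slightly towards a codeword for it. An instability will then amplify $g$, which in turn keeps $z$ away from its true value.

**Proof of Theorem 3.2.**

**Step 1: The design and two codes.** With $\lambda_\star$ from (6), put
$$m=\lfloor n^\chi/8\rfloor,\qquad N=\lfloor\lambda_\star^{-\nu_L}/\ell^2\rfloor,\qquad\bar n=nN\lambda_\star\sim n^\chi/\ell^2,\qquad\sigma^2=\frac1{\ell^3s_\star}.$$
Let $\mathcal X=\mathcal X_0\sqcup\mathcal X_1\sqcup\{*\}$, where $|\mathcal X_0|=N$ and $|\mathcal X_1|=2m$. Every point other than $*$ has mass $\lambda_\star$, and $*$ has the remaining mass $\pi\ge1/2$. Let $\mathcal H_2=\mathbb R^{\mathcal X}$ with the Euclidean norm. Then $L$ and $\hat L$ are the diagonal matrices of masses and empirical frequencies. The noise is a uniform random sign on $\mathcal X_0$ and zero elsewhere.

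Define the set of noise patterns
$$\Omega=\{\xi/\|\xi\|:\ \xi\in\mathbb Z^{\mathcal X_0},\ 0<\|\xi\|_1\le2\bar n\}.$$
We have $\log|\Omega|\le2\bar n\log(2N+1)=o(m)$. Two independent normalized sign vectors in $\mathbb R^m$ have inner product above $1/2$ with probability at most $e^{-m/8}$. Hence there are unit vectors $c_\omega\in\mathbb R^m$, $\omega\in\Omega$, with $\langle c_\omega,c_{\omega'}\rangle\le1/2$ for $\omega\ne\omega'$.

Next, let $U$ be the $m\times N$ matrix with entries $U_{ij}=j^{i-1}$, reduced modulo a prime in $(N,2N]$. By the Vandermonde determinant, any set of at most $m$ columns is linearly independent. Since $4\bar n\le m$, the unit vectors $d_\omega=U\omega/\|U\omega\|$ are well defined and distinct.

Non-parallel integer vectors have Gram determinant at least one. If their norms are at most $R$, their directions are therefore at distance at least $R^{-2}$. So there is a fixed power $\Gamma\ge n$ of $n$ such that
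$$\|U\|\le\Gamma,\qquad\|d_\omega-d_{\omega'}\|\ge5/\Gamma\quad(\omega\ne\omega').$$
Put $\epsilon=\Gamma^{-3}$.

**Step 2: The operator.** Choose smooth functions $\phi_\omega:\mathbb R^m\to[0,1]$ such that:

- $\phi_\omega(h)=1$ if $\|h\|\ge\epsilon^3$ and $\big\|h/\|h\|-d_\omega\big\|\le1/\Gamma$;
- $\phi_\omega(h)=0$ if $\|h\|\le\epsilon^3/2$ or $\big\|h/\|h\|-d_\omega\big\|\ge2/\Gamma$.

A product of two scalar cutoffs achieves this, with first and second derivatives bounded by $C\Gamma^2\epsilon^{-6}\le\epsilon^{-7}$. The supports are disjoint.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that vanishes below $0.9$ and equals one above $0.95$. Writing $g=ac_\omega+g_\perp$ with $g_\perp\perp c_\omega$, set
$$\Psi_\omega(g)=\Big(\frac{a^2}2-\frac{4a^3}3-\frac{\|g_\perp\|^2}2\Big)\,\psi\Big(\frac a{\|g\|}\Big),\qquad\Psi_\omega(0)=0 .$$
The codewords are at least $60^\circ$ apart and $\arccos0.9<30^\circ$. Hence the supports of the $\Psi_\omega$ meet only at zero.

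Let $\zeta(z,h)=1-(z-\frac14)^2-\epsilon\|h\|^2$. For a small constant $\gamma>0$, define
$$A(f)(*)=\sigma z,\qquad A(f)|_{\mathcal X_1}=(g,\epsilon h),\qquad A(f)|_{\mathcal X_0}=\epsilon^2U^\top h+Q_1(f)+Q_2(f),$$
where
$$Q_1(f)=\gamma\,\zeta(z,h)\sum_\omega\Psi_\omega(g)\,\omega,\qquad Q_2(f)=\epsilon^{11}\sum_\omega\phi_\omega(h)\langle c_\omega,g\rangle\,\omega .$$
Take $f^\dagger=0$ and $f_1=(z_1,0,0)$ with $z_1=D(\pi\sigma^2)^r=o(1)$.

**Step 3: The assumptions hold.** Both $Q_i$ vanish to first order at zero. Therefore
$$T=\operatorname{diag}\big(\pi\sigma^2,\ \lambda_\star I,\ \lambda_\star(\epsilon^2I+\epsilon^4UU^\top)\big),$$
and Assumption 3 follows. Apart from one eigenvalue each, $T$ has $2m$ and $L$ has $N+2m$ eigenvalues, all at most $\lambda_\star$. Since $\lambda_\star/(\lambda_\star+\lambda)\le(\lambda_\star/\lambda)^\nu$ for $\nu\in[0,1]$, Assumption 4 holds with $C_\nu=2$.

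By disjointness of supports, $\sum_\omega\Psi_\omega(g)\omega$ has a Lipschitz derivative on the unit ball, with an absolute constant. The first two derivatives of $Q_2$ are $O(\epsilon^4)$. Every derivative of $Q_1$ that involves $h$ carries a factor $\epsilon$. So for $f,f'\in\mathcal B$ and $k=(k_z,k_g,k_h)$,
$$\|(A'(f)-A'(f'))k\|\le C\gamma\|f-f'\|\,\big(k_z^2+\|k_g\|^2+\epsilon^2\|k_h\|^2\big)^{1/2},$$
with $C$ absolute. The vector on the left is supported on $\mathcal X_0$, and $\pi\sigma^2\ge\lambda_\star$. Multiplying by $\sqrt{\lambda_\star}$ therefore gives
$$\|(B_f-B_{f'})k\|\le C\gamma\|f-f'\|\|Bk\| .$$
Fix $\gamma$ with $C\gamma\le\gamma_0$. Then Assumption 2 holds with $\kappa=2$ and $R_f=I+(B_f-B)B^+$, where $B^+$ is the pseudoinverse. From now on, constants may depend on $\gamma$.

**Step 4: The sample and the updates.** With probability tending to one:

- at most $2\bar n$ observations fall in $\mathcal X_0$;
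- at least $\bar n/4$ points of $\mathcal X_0$ are observed exactly once;
- no point other than $*$ is observed more than $\ell$ times.

The first two claims follow from Chebyshev's inequality. For the second, the mean is at least $\bar n/e$, and the Efron–Stein inequality bounds the variance by $4\bar n$. The third follows from a union bound, since a given point is observed at least $j$ times with probability at most $1/j!$. The rest of the proof is deterministic on this event.

Let $\xi(x)=\sum_{i:x_i=x}y_i$ for $x\in\mathcal X_0$. Put $\omega=\xi/\|\xi\|\in\Omega$ and $\beta=\|\xi\|/n$. Then
$$\frac{c}{\ell s_\star}\le\beta=o(1),\qquad\frac\ell n=o(\beta).$$
Let $\varrho=\beta\omega-(\hat LA(f))|_{\mathcal X_0}$ and $\beta'=\langle\varrho,\omega\rangle$. We have
$$\|\varrho-\beta\omega\|\le\tfrac\ell n\,\|A(f)|_{\mathcal X_0}\|,\tag{10}$$
so $\beta'$ and $\|\varrho\|$ are both $(1+o(1))\beta$ on $\mathcal B$.

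Decompose $g=ac_\omega+g_\perp$ for this particular $\omega$, and consider
$$\mathcal G=\big\{0\le z\le\tfrac14,\ \ 0\le a\le0.27,\ \ \|g_\perp\|\le a/4,\ \ \|h\|\le\tfrac14\big\}\subset\mathcal B .$$
On $\mathcal G$, the cutoff $\psi$ in $\Psi_\omega$ is locally equal to one if $g\neq0$. We have $\Psi:=\Psi_\omega(g)\ge a^2/10$, and all other $\Psi_{\omega'}$ vanish together with their gradients. A GD step of size $\eta$ from $f\in\mathcal G$ is therefore
$$z^+=z+\eta\big(2\gamma\beta'\Psi\,(\tfrac14-z)-\hat\pi\sigma^2z\big),\tag{11}$$
$$g^+=g+p\big(a(1-4a)c_\omega-g_\perp\big)+\eta G+O(\eta\ell a/n),\tag{12}$$
$$h^+=(I-\eta\Lambda)h+\eta\big(\epsilon^2U\varrho+O(\epsilon^4)\big).\tag{13}$$
Here $\hat\pi\le1$ is the frequency of $*$, the number $p=\eta\gamma\beta'\zeta$ is comparable to $\eta\beta$, and
$$G=\epsilon^{11}\sum_{\omega'}\langle\varrho,\omega'\rangle\phi_{\omega'}(h)c_{\omega'},\qquad 0\preceq\Lambda-2\epsilon\gamma\beta'\Psi I\preceq\epsilon^2I .$$

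**Step 5: The trajectory.** Let $t_k=\sum_{j<k}\eta_j$ and $t_0=C_0\ell/\beta=o(n)$, with $C_0$ large. We prove three claims by induction:

- $f_k\in\mathcal G$;
- $a_k\ge1/8$ whenever $t_k\ge t_0$;
- every step satisfies

$$a^+\ge a+pa(0.99-4a),\qquad\|g_\perp^+\|\le(1-p)\|g_\perp\|+0.01\,pa.\tag{14}$$

The first lower bound in (14) is increasing in $a\in[0,0.27]$, since $p=o(1)$. So (14) implies $a^+\ge(1+0.49p)a$ if $a\le1/8$, and $a^+\ge1/8$ otherwise. Suppose the claims hold up to $f_k$.

*Case $a_k\le\epsilon$.* Then $t_k<t_0\le n$, and $a_j\le\epsilon$ for all $j\le k$. For these $j$, (13) gives $\|h_j\|\le C\epsilon^2\Gamma^2$. Also $\|\Lambda\|\le C\epsilon^2$ and $\|A(f_j)|_{\mathcal X_0}\|\le C\epsilon^2$. Summing (13) and using (10), we find
$$h_k=\epsilon^2t_k\big(U\xi/n+O(\epsilon^2\Gamma^2)\big).$$
Since $U\xi$ is a non-zero integer vector, $\|U\xi/n\|\ge1/\Gamma$. Thus $h_k$ is either zero or has direction within $1/\Gamma$ of $d_\omega$. Moreover, $\|h_k\|\ge\epsilon^3$ if $t_k\ge1$. Consequently,
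$$G=\epsilon^{11}\beta'\phi_\omega(h_k)\,c_\omega,\qquad\text{with }\phi_\omega(h_k)=1\text{ if }t_k\ge1.\tag{15}$$
This term can only increase $a$. The last term of (12) is $o(pa)$. Hence (14) holds, and $a^+\le3\epsilon$.

*Case $a_k>\epsilon$.* Now $\eta\|G\|\le2\eta\beta\epsilon^{11}=o(pa)$, whatever the value of $h_k$. So (14) holds again. In addition, $a^+\le a+pa(1.01-4a)\le0.27$.

In both cases, (14) gives $\|g_\perp^+\|\le\frac a4(1-0.96p)\le a^+/4$. By (11), $z^+$ is a convex combination of $z$, $1/4$ and $0$.

If $t_{k+1}>3$, the steps starting at times in $[1,3]$ have total length at least one. By (15), they raise $a$ to at least $\epsilon^{11}\beta/2\ge\epsilon^{12}$, unless $a$ has already exceeded $\epsilon$. From then on, (14) yields
$$a_{k+1}\ge\min\big\{\tfrac18,\ \epsilon^{12}e^{c\beta(t_{k+1}-4)}\big\}.$$
Since $\log(1/\epsilon)=O(\ell)$, this proves the second claim for large $C_0$.

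Finally, (13) gives
$$\|h^+\|\le(1-2\eta\epsilon\gamma\beta'\Psi)\|h\|+C\eta\epsilon^2\Gamma .$$
Up to time $t_0+1$, this implies $\|h\|\le C\epsilon^2\Gamma^2=o(1)$. After time $t_0$ we have $\Psi\ge1/640$, so the first factor is at most $1-c\eta\epsilon/\Gamma$. As $\epsilon\Gamma^2\to0$, the bound $\|h\|\le1/4$ persists. The induction is complete.

**Step 6: Conclusion.** Since $\Psi\ge0$ and $\sigma^2(t_0+1)=O(1/\ell)$, equation (11) gives $z_k\ge z_1/2$ up to time $t_0+1$. After time $t_0$, we use $\Psi\ge1/640$ and $\sigma^2=o(\beta)$. They give $z^+\ge z$ if $z\le1/8$, and $z^+\ge1/16$ otherwise.

Hence $z_k\ge z_1/2$ for all $k$, and the same bound holds on the closed convex hull of the iterates. Therefore
$$\|T^u(\hat f-f^\dagger)\|\ge(\pi\sigma^2)^u\,\frac{z_1}2\ge\frac D4\,\sigma^{2(r+u)},$$
which is (5). ∎

**Proof of Proposition 3.4, lower bound.** Let $\mathcal J$ be the Tikhonov functional. It suffices to show that no $f$ with $\|f\|\le z_1/2$ is a minimizer. For such $f$ we have $\|A(f)\|=o(1)$, and so $\mathcal J(f)\ge\hat{\mathcal E}(0)-o(\beta)$. On the other hand, for some constant $c_1>0$,
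$$\mathcal J(z_1,c_\omega/4,0)\le\hat{\mathcal E}(0)-c_1\beta+\lambda/32 .$$
This settles the case $\lambda\le c_1\beta$. If $\lambda>c_1\beta$, then
$$\partial_z\mathcal J(f)\le-\lambda z_1/2+\sigma^2z_1+C\beta z_1^2<0 .$$
Since $f$ is interior to the constraint set, it is not a minimizer. ∎

## Appendix D. Proofs for Stochastic Gradient Descent

The SGD iterates fluctuate too much for the pointwise bound (7) to suffice. We therefore estimate sums over time intervals.

Put $P=I-\eta T$, $t_k=\eta k$, $\tau=\eta/b=s/n$ and $H_x=(I+xT)^{-1/2}$. Let $\xi_k$ be the batch gradient minus its conditional mean, set to zero from the first exit from $\mathcal B$ onwards. With the conventions $e_0=0$ and $\eta g_0=e_1$, the iteration up to that exit reads
$$e_{k+1}=Pe_k+\eta g_k,\qquad g_k=-\xi_k-B^*v(e_k)\quad(k\ge1).$$
For an integer interval $J=[i,j)$, let $|J|=\eta(j-i)$ and $g(J)=\eta\sum_{k\in J}g_k$. Define $\xi(J)$ and $v(J)$ likewise, with $\xi_0=0$. Let $\bar e_J$ be the mean of the $e_k$ over $J$.

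Let $\theta=(1+\nu_T)/4\in(1/4,1/2)$, and define
$$\varphi(x)=\min\{x^\theta,x^{\nu_T/2}\},\qquad E(t)=C_2\big(D(1+t)^{-r}+\Delta\big),$$
$$a(x,t)=3C_1\ell\sqrt\tau\,\varphi(x)+E(t)(x/t)^\theta,\qquad\Lambda(t)=\int_0^ta(x,t)x^{-5/4}\,dx .$$
The constants $C_1$ and $C_2\ge3C_1$ are chosen below, and $C$ does not depend on $C_2$. For $x\le y$,
$$(x/y)^\theta a(y,t)\le a(x,t)\le(x/y)^{\nu_T/2}a(y,t).\tag{16}$$
Changing $t$ by a bounded factor changes $a$ by a bounded factor. Since $\int_0^s\varphi(x)x^{-5/4}dx\le C(1+\ell s^{\nu_T/2-1/4})$ and $\ell^2\Delta\le1$, we have for $t\le s$
$$E(t)\le a(t,t)\le2E(t),\qquad\sqrt t\,\Lambda(t)^2\le C\big(\Delta+E(t)^2\big).\tag{17}$$

### D.1 Preparatory Results

For $k\le K$, consider the property
$$\|H_{|J|}\,g(J)\|\le a(|J|,t_j)\quad\text{for all }J=[i,j)\text{ with }0\le i<j\le k.\tag{$*_k$}$$

**Lemma D.1.** Let $e_0=0$ and $e_{j+1}=Pe_j+\eta g_j$ for any sequence $(g_j)$ with property $(*_k)$. Then $\|e_j\|\le CE(t_j)$ for $j\le k$. If $k\ge2$, put $t=t_k$ and $W=[\lceil k/2\rceil,k)$. Then:

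(a) $\|e_i-e_j\|\le Ca(\eta|i-j|,t)$ for $k/2\le i,j\le k$;

(b) $\|T^\alpha\bar e_W\|\le Ct^{-\alpha}E(t)$ for $0\le\alpha\le1/2$;

(c) $\|B\bar e_J\|\le Ca(|J|,t)/\sqrt{|J|}$ for intervals $J\subset W$;

(d) $\|T^{1/4}e_j\|\le C\Lambda(t)$ for $j\in W$.

*Proof.* For $1\le l\le j$, summation by parts gives
$$e_j-P^le_{j-l}=P^lg([j-l,j))+\sum_{i=1}^l\eta TP^{i-1}g([j-i,j)).\tag{18}$$
By spectral calculus, $\|P^lH_{\eta l}^{-1}\|\le C$ and $\|\eta TP^{i-1}H_{\eta i}^{-1}\|\le C/i$. With (16), this shows
$$\|e_j-P^le_{j-l}\|\le Ca(\eta l,t_j).$$
The choice $l=j$ bounds $\|e_j\|$.

An extra factor $I-P^{l'}$ improves the two spectral bounds by $\min\{1,l'/l\}$ and $\min\{1,l'/i\}$, respectively. Applying it to (18) with $l=j$ gives $\|(I-P^{l'})e_j\|\le Ca(\eta l',t_j)$ for $l'\le j$. These two estimates imply (a).

For $J=[i,j)$, the recursion gives $|J|\,T\bar e_J=g(J)-(e_j-e_i)$. Let $J'\subset J\subset W$ with $x=|J|\le2|J'|$, and put $y=\bar e_{J'}-\bar e_J$. By (a) and $(*_k)$, both $\|y\|$ and $\|H_x\,xTy\|$ are at most $Ca(x,t)$. Since $H_x^{-1}=H_x(I+xT)$, we get
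$$\|T^\alpha y\|\le x^{-\alpha}\|H_x^{-1}y\|\le Cx^{-\alpha}a(x,t),\qquad0\le\alpha\le1/2 .$$
The same argument with $y=\bar e_W$ proves (b), because $|W|\ge t/3$.

Now connect $J$ to $W$ by nested intervals whose lengths double, except possibly in the last step, and sum these bounds. For $\alpha=1/2$ the sum is geometric, because $\theta<1/2$, and we obtain (c). For $\alpha=1/4$ and $J=\{j\}$ we obtain (d). ∎

**Lemma D.2.** In the setting of Lemma D.1, suppose that $\|e_j\|<d$ for $j<k$. Then every interval $J=[i,k)$ satisfies
$$|J|^{-1/2}\|v(J)\|\le C\big(E(0)+1/C_2\big)\,a(|J|,t).$$

*Proof.* First let $J\subset W$. By Lemma A.1 and (d), the terms $R_{f_j}^*q(e_j)$ contribute at most $C|J|\Lambda(t)^2$ to $v(J)$.

For the terms $(R_{f_j}-I)^*Be_j$, we use the bisection argument behind the sewing lemma (Gubinelli, 2004). For an interval $Z\subset J$, put
$$\Xi(Z)=|Z|\,(R_{f_{\min Z}}-I)^*B\bar e_Z .$$
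The sum to be bounded is $\sum_{j\in J}\Xi(\{j\})$. If $Z$ is split into consecutive halves $Z_1,Z_2$, then (a) and (c) give
$$\|\Xi(Z_1)+\Xi(Z_2)-\Xi(Z)\|\le C_R\|e_{\min Z_2}-e_{\min Z}\|\,|Z_2|\,\|B\bar e_{Z_2}\|\le C\sqrt{|Z|}\,a(|Z|,t)^2 .$$
Bisect $J$ down to single points. At depth $l$, at most $2^l$ intervals are split, each of length at most $2x_l$, where $x_l=2^{-l}|J|$. The errors sum to at most
$$C|J|\sum_lx_l^{-1/2}a(x_l,t)^2\le C|J|\Lambda(t)^2 .$$
Also $\|\Xi(J)\|\le CE(t)\sqrt{|J|}\,a(|J|,t)$. By (17),
$$|J|^{-1/2}\|v(J)\|\le CE(t)\,a(|J|,t)+C(|J|/t)^{1/2}\big(\Delta+E(t)^2\big),\tag{19}$$
which implies the claim for $J\subset W$.

If $J\not\subset W$, cut it at the points $k_0=k$, $k_{l+1}=\lceil k_l/2\rceil$, and recall that $v(e_0)=0$. By (19), a piece ending at time $t'$ contributes at most $C\sqrt{t'}(\Delta+E(t')^2)$. These times decrease geometrically. As $0<r\le1/2$, we have $\sum\sqrt{t'}(1+t')^{-2r}\le C\sqrt t(1+t)^{-r}$. Hence
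$$\|v(J)\|\le C\sqrt t\,\big(\Delta+E(0)E(t)\big).$$
The claim follows because $|J|\ge t/2$. ∎

### D.2 Proof of Theorem 3.6

A single-sample gradient at $f\in\mathcal B$ has norm at most $C$. After multiplication by $H_x$, its second moment is at most
$$C\operatorname{tr}(H_xB_f^*B_fH_x)\le C\operatorname{tr}(TH_x^2)\le C\min\{1,x^{\nu_T-1}\}.$$
So for $x=|J|$, the vector $H_x\xi(J)$ is a sum of martingale differences of norm at most $C\tau$, with total conditional variance at most $C\tau\min\{x,x^{\nu_T}\}$. Note that $\tau\le\min\{x,x^{\nu_T}\}\le\varphi(x)^2$. Apply (20) below and a union bound over at most $n^2$ intervals. With probability at least $1-\delta$,
$$\|H_{|J|}\xi(J)\|\le C_1\ell\sqrt\tau\,\varphi(|J|)\qquad\text{for all }J.$$
This fixes $C_1$. The source condition gives $\|H_te_1\|\le CD(1+t)^{-r}\le E(t)/3$ for large $C_2$. Choose $C_2$ large and then $c$ small, so that $E(0)$ is small.

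We prove $(*_k)$ by induction. The case $k=1$ is the bound on $e_1$. Assume $(*_{k-1})$. Then $f_1,\dots,f_{k-1}\in\mathcal B$ by Lemma D.1.

Replacing $g_{k-1}$ by zero leaves $e_0,\dots,e_{k-1}$ unchanged and produces a sequence that satisfies $(*_k)$ up to a constant factor. So Lemma D.2 applies to every $J=[i,k)$, with a larger $C$. Since $\|H_xB^*\|\le x^{-1/2}$, our choice of constants gives
$$\|H_{|J|}B^*v(J)\|\le a(|J|,t_k)/3 .$$
The noise contributes at most another third. So does $e_1$, which occurs only when $i=0$. This proves $(*_k)$.

The theorem now follows from Lemma D.1(b) with $k=K$. ∎

## Appendix E. Probabilistic Bounds

We use two forms of Bernstein's inequality. First, let $Z_i$ be martingale differences in a Hilbert space, with $\|Z_i\|\le a$ and conditional second moments summing to at most $b^2$. By Pinelis (1994), with probability at least $1-2e^{-x}$,
$$\Big\|\sum_iZ_i\Big\|\le C(b\sqrt x+ax).\tag{20}$$
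Second, let $Z_i$ be i.i.d. centered self-adjoint Hilbert–Schmidt operators, with $\|Z_i\|\le a$ and $\mathbb EZ_i^2\preceq\Sigma$. By Tropp (2015) and Minsker (2017), with probability at least $1-\delta$,
$$\Big\|\frac1n\sum_iZ_i\Big\|\le C\Big(\sqrt{\frac{\|\Sigma\|x}n}+\frac{ax}n\Big),\qquad x=\log\frac{C\operatorname{tr}\Sigma}{\delta\|\Sigma\|}.\tag{21}$$
Below, $\lambda=1/s$, $s\ge1$ and $\ell^2V(s)\le1$. In particular, $\ell^4s\le n$.

**Lemma E.1.** Fix $f_0\in\mathcal B$. With probability at least $1-\delta/2$, we have $\hat L\preceq C(L+\ell/n)$, and for all $f,f'\in\mathcal B$ and $h\in\mathcal H_1$,
$$\big|\langle(\hat L-L)(A(f)-A(f^\dagger)),A'(f')h\rangle\big|\le C\sqrt{\ell s/n}\;|e|_\lambda|h|_\lambda,$$
$$|\langle\hat\varepsilon,A'(f_0)h\rangle|\le C\sqrt{s^{\nu_T}/n}\,\log\tfrac1\delta\;|h|_\lambda .$$

*Proof.* For $\mu\ge\ell/n$, apply (21) to $(L+\mu)^{-1/2}(S_{x_i}^*S_{x_i}-L)(L+\mu)^{-1/2}$. We may take $a=1/\mu$ and $\Sigma=\mu^{-1}(L(L+\mu)^{-1}+\Pi)$, with $\Pi$ any rank-one orthogonal projection. Then $\operatorname{tr}\Sigma/\|\Sigma\|\le n+1$, so
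$$\|(L+\mu)^{-1/2}(\hat L-L)(L+\mu)^{-1/2}\|\le C\sqrt{\ell/(n\mu)} .$$
The choice $\mu=\ell/n$ proves the first claim.

For the second, take $\mu=\lambda$. We have $\|(L+\lambda)^{1/2}A'(f)h\|\le C|h|_\lambda$. Integration along a segment gives $\|(L+\lambda)^{1/2}(A(f)-A(f^\dagger))\|\le C|e|_\lambda$, and the claim follows.

For the third, apply (20) to $n^{-1}(T+\lambda)^{-1/2}A'(f_0)^*S_{x_i}^*\varepsilon_i$. Here $a=C\sqrt s/n$. Since $B_{f_0}^*B_{f_0}\preceq2T$, we may take $b^2=Cs^{\nu_T}/n$. ∎

The remaining estimate is the one in which the two kernels interact.

**Proposition E.2.** On the event of Lemma E.1, outside a further event of probability at most $\delta/2$, all $f\in\mathcal B$ and $h\in\mathcal H_1$ satisfy
$$\big|\langle\hat\varepsilon,(A'(f)-A'(f^\dagger))h\rangle\big|\le C\ell\,\|e\|\Big(\sqrt{\frac{s^{\nu_T}}n}\,|h|_\lambda+\frac{\|h\|}{s_\star}\Big)+\frac{C\|h\|}n .$$

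*Proof.* We may assume $\|h\|=1$.

**Step 1: Spectral decomposition.** Let $\lambda_j=2^{-j}\lambda$, and let $j_\star\le C\log n$ be the first index with $\lambda_{j_\star}\le\lambda_\star$. For $j\le j_\star$, let $\Pi_j$ be the spectral projection of $T$ for $(\lambda_j,\infty)$. Its rank is at most $2C_\nu\lambda_j^{-\nu_T}$. Put $\Pi_{-1}=0$ and $\Pi_{j_\star+1}=I$. Define
$$G_j=\big(A'(f^\dagger+\Pi_je)-A'(f^\dagger)\big)\Pi_jh,\qquad\Delta_j=G_j-G_{j-1}.$$
We must bound $\sum_{j=0}^{j_\star+1}\langle\hat\varepsilon,\Delta_j\rangle$.

Assumption 2 gives $\|\Delta_j\|\le C\|e\|$ and $\|S\Delta_0\|\le C\|e\|\|Bh\|$. For $j\ge1$, write
$$\Delta_j=\big(A'(f^\dagger+\Pi_je)-A'(f^\dagger)\big)(\Pi_j-\Pi_{j-1})h+\big(A'(f^\dagger+\Pi_je)-A'(f^\dagger+\Pi_{j-1}e)\big)\Pi_{j-1}h .$$
Apply Assumption 2(iii) to the first term and Lemma A.1 to the second. This gives
$$\|S\Delta_j\|\le C\sqrt{\lambda_{j-1}}\,\|e\|.\tag{22}$$

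**Step 2: The tangent kernel controls $j\le j_\star$.** Condition on the design. For a fixed $G\in\mathcal H_2$, Hoeffding's inequality gives
$$|\langle\hat\varepsilon,G\rangle|\le M\sqrt{2x/n}\,\|\hat L^{1/2}G\|$$
with probability at least $1-2e^{-x}$.

The vector $\Delta_j$ is a $C$-Lipschitz function of $(\Pi_je,\Pi_jh)$. These parameters admit an $n^{-2}$-net of log-cardinality at most $C\lambda_j^{-\nu_T}\log n$. Take a union bound over the nets and over $j$, and use $\|\hat\varepsilon\|\le M$ and $\lambda_j^{-\nu_T}\le Cn$. With probability at least $1-\delta/4$, uniformly in $e$, $h$ and $j\le j_\star$,
$$|\langle\hat\varepsilon,\Delta_j\rangle|\le C\sqrt{\ell\lambda_j^{-\nu_T}/n}\;\|\hat L^{1/2}\Delta_j\|+C\sqrt\ell\,n^{-2}.$$
By Lemma E.1, $\|\hat L^{1/2}\Delta_j\|\le C\big(\|S\Delta_j\|+\sqrt{\ell/n}\,\|e\|\big)$. The resulting sums are geometric:
$$\sum_{j\le j_\star}\lambda_j^{(1-\nu_T)/2}\le C\sqrt{\lambda s^{\nu_T}},\qquad\frac1n\sum_{j\le j_\star}\lambda_j^{-\nu_T/2}\le\frac{Cn^{\chi/2}}n=\frac C{s_\star}.$$
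The net errors add up to at most $C/n$. Hence the terms $j\le j_\star$ satisfy the asserted bound.

**Step 3: The ambient kernel controls the remainder.** By (22),
$$\|(L+\lambda_\star)^{1/2}\Delta_{j_\star+1}\|\le C\sqrt{\lambda_\star}\,\|e\| .$$
By (20), Assumption 4 and (6), with probability at least $1-\delta/4$,
$$\sqrt{\lambda_\star}\,\|(L+\lambda_\star)^{-1/2}\hat\varepsilon\|\le C\ell\Big(\sqrt{\frac{\lambda_\star^{1-\nu_L}}n}+\frac1n\Big)\le\frac{C\ell}{s_\star}.$$
The Cauchy–Schwarz inequality gives $|\langle\hat\varepsilon,\Delta_{j_\star+1}\rangle|\le C\ell\|e\|/s_\star$, which completes the proof. ∎
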